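# Dimension conditions for the equivalence of quadratic and Lie-algebraic feedback stabilisability of switching systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares two ways of stabilising a discrete-time switching linear system with controllable subsystems by mode-dependent state feedback. One seeks a common quadratic Lyapunov function (CQLF). The other seeks stable closed-loop matrices, possibly with complex eigenvalues, that generate a solvable Lie algebra. Let the order be $n\ge2$, let $N_1$ subsystems have $n-1$ independent inputs, and let $N_2$ have fewer. We prove that the two methods stabilise exactly the same systems if and only if $n=2$ or $N_1+4N_2\le5$. We also determine the dimensions for which they agree for almost every system. When the above condition fails, the worst-case ratio of the achievable decay rates is infinite if $N_2\ge1$ and of order $\sqrt{N_1}$ if $N_2=0$. The latter order is unchanged when the comparison is made with arbitrary causal controllers.

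## 1. INTRODUCTION

This paper deals with the conservativeness of Lie-algebraic control design for discrete-time switching linear systems (DTSSs) under arbitrary switching. Feedback matrices that yield a CQLF can be computed from linear matrix inequalities (LMIs) whenever they exist. Lie-algebraic design demands more, namely stable closed-loop matrices that are triangular in a common basis. Without control inputs, this demand is far stronger than the existence of a CQLF.

Haimovich, Braslavsky and Felicioni [1] showed that Lie-algebraic design can proceed by assigning one common eigenvector at a time. Haimovich and Braslavsky [2, 3] then proved that the design succeeds for almost every system if there are enough inputs. For a system of order $n$ whose $i$-th subsystem has $m_i$ inputs, the generic condition of [2] requires $\sum_i(n-m_i)\le n/2$. Genericity and eigenvalue assignment were studied further in [4], and the assignment of a complete set of common eigenvectors in [5].

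These results give conditions under which the design succeeds. They do not say whether, when it fails, another method could have succeeded. The only direct comparison that we know of is numerical. In [6, Section 4], an approximate Lie-algebraic algorithm and the LMIs become infeasible at the same parameter value for a second-order example, whereas only the LMIs succeed for a third-order example.

Here we determine all the dimensions for which the two methods stabilise the same systems, both for every and for almost every choice of parameters (Theorem 1). For the remaining dimensions, we find the worst-case loss in decay rate up to an absolute constant (Theorem 2).

Some of our tools come from the theory of the structured singular value [7]. The closest work is that of Troeng [8], who used Barvinok's rank reduction [9] to show that, for real matrices and at most five full complex blocks, this quantity equals its convex upper bound. We use the same rank reduction, and our counterexamples start from variants of those in [7, 8]. That theory concerns the singularity of one square matrix. The present problem involves rectangular matrices and requires a complete triangularisation by real feedback. The proof of Theorem 2 borrows the device of maximising a product of linear forms from proofs of Ball's complex plank theorem [10, 11].

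**Notation.** We write $\underline N=\{1,\dots,N\}$ and $\mathrm j=\sqrt{-1}$. The symbols $'$, $*$ and $\dagger$ indicate transpose, conjugate transpose and pseudoinverse. The spectral radius is $\rho(\cdot)$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The coordinate vectors are $e_1,e_2,\dots$.

## 2. PROBLEM FORMULATION

Let $\mathcal Z=\{(A_i,B_i):i\in\underline N\}$, with $A_i\in\mathbb R^{n\times n}$ and $B_i\in\mathbb R^{n\times m_i}$, define the DTSS
$$x_{k+1}=A_{i(k)}x_k+B_{i(k)}u_k .$$
The index $i(k)\in\underline N$ is arbitrary and is known to the controller at time $k$. The feedback $u_k=K_{i(k)}x_k$, with $K_i$ real, gives the closed-loop matrices $A_i^{\rm CL}=A_i+B_iK_i$.

We call $\mathcal Z$ *regular* if every $B_i$ has full column rank and every $(A_i,B_i)$ is controllable. These are the standing assumptions of [2]. For $1\le m_i\le n$, they hold outside a closed set of measure zero. Define the *deficits* $d_i$ and the counts $N_1,N_2$ by
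$$d_i\doteq n-\operatorname{rank}B_i,\qquad N_1\doteq\#\{i:d_i=1\},\qquad N_2\doteq\#\{i:d_i\ge2\}.$$
The structural condition $p_1>0$ of [1, 2] reads $\sum_i d_i<n$.

By Lie's theorem, a family of matrices generates a solvable Lie algebra exactly when it is simultaneously triangularisable over $\mathbb C$. The design method rests on the following fact.

**Lemma 1** (see [2, Lemma 1]). *Matrices with spectral radii less than 1 that generate a solvable Lie algebra have a CQLF.*

**Definition 1.** The set $\mathcal Z$ is *SLASF* (Solvable Lie Algebra with Stability by Feedback [2]) if some $K_i$ make the $A_i^{\rm CL}$ satisfy the hypotheses of Lemma 1. It is *QS* (quadratically stabilisable) if some $K_i$ give the $A_i^{\rm CL}$ a CQLF.

To include nonlinear, time-varying and dynamic controllers, we call a *strategy* any map that assigns an input $u_k$ to each finite string $i(0),\dots,i(k)$.

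**Definition 2 (Decay rates).**

- $\gamma_L(\mathcal Z)$ is the infimum of $\max_i\rho(A_i^{\rm CL})$ over those $K_i$ for which the $A_i^{\rm CL}$ generate a solvable Lie algebra, with $\inf\emptyset=\infty$.
- $\gamma_Q(\mathcal Z)$ is the infimum of the $\gamma>0$ for which $(A_i^{\rm CL})'PA_i^{\rm CL}\preceq\gamma^2P$ for all $i$, with some $K_i$ and some $P\succ0$.
- $\gamma_C(\mathcal Z)$ is the infimum of the $\gamma>0$ for which there is a constant $\kappa$ such that every $x_0$ admits a strategy giving $\|x_k\|\le\kappa\gamma^k\|x_0\|$ for all $k$ and all switching sequences.

Thus SLASF means $\gamma_L<1$, and QS means $\gamma_Q<1$. The rates are invariant under feedback and changes of coordinates, and are multiplied by $t>0$ when all the $A_i$ are. Hence Lemma 1 gives
$$\gamma_C\le\gamma_Q\le\gamma_L .$$
We ask for which dimensions the second inequality is always an equality, and how large $\gamma_L$ can be otherwise.

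Two elementary facts will be used repeatedly. First, a QS set can be *normalised*, by feedback and a change of coordinates, so that $\|A_i\|<1$ for all $i$. Second, if the $A_i^{\rm CL}$ are block upper triangular with a common partition and diagonal blocks of norm at most $\gamma$, then $\gamma_Q\le\gamma$. Indeed, rescaling the blocks of the state makes the off-diagonal blocks arbitrarily small.

## 3. PREVIOUS RESULTS

This section states two known principles in terms of decay rates. Proofs are included because we need these particular forms.

### 3.1 Contractive Norms

A norm $\nu$ on $\mathbb R^n$ is *$\gamma$-contractive* if
$$\min_u\nu(A_ix+B_iu)\le\gamma\,\nu(x)\quad\text{for all }x\in\mathbb R^n,\ i\in\underline N.\tag{1}$$
The next lemma is a standard converse Lyapunov result (compare [12, 13]).

**Lemma 2.** *The rate $\gamma_C$ is the infimum of the $\gamma$ for which a $\gamma$-contractive norm exists. The rate $\gamma_Q$ is the same infimum restricted to inner-product norms.*

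*Proof.* Given (1), a minimising input achieves the rate $\gamma$. For an inner-product norm, this input can be chosen linear in $x$, which proves the second statement.

Now let $\gamma>\gamma_C$. Define $\nu(x)$ as the infimum over strategies of $\sup\gamma^{-k}\|x_k\|$, where $x_0=x$ and the supremum is over times and switching sequences. Then $\|x\|\le\nu(x)\le\kappa\|x\|$. Trajectories are jointly linear in the initial state and the strategy, so $\nu$ is a norm. If a strategy has value at most $\nu(x)+\epsilon$, its continuation after $i(0)=i$ shows that $\nu(x_1)\le\gamma(\nu(x)+\epsilon)$. Letting $\epsilon\to0$ gives (1). $\square$

### 3.2 Common Eigenvectors and Order Reduction

**Definition 3.** A *$\gamma$-eigenvector* of $\mathcal Z$ is a nonzero $v\in\mathbb C^n$ such that
$$(\lambda_iI-A_i)v=B_iu_i,\qquad|\lambda_i|\le\gamma,\qquad i\in\underline N,\tag{2}$$
for some complex $\lambda_i$ and $u_i$. The infimum of the $\gamma$ for which one exists is $\gamma_E(\mathcal Z)$.

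This quantity has the same invariance and scaling properties as the three rates. A subsystem with $d_i=0$ places no restriction on $v$. If $d_i=1$, let $c_i$ be a real row with $\ker c_i=\operatorname{img}B_i$, and let $a_i\doteq c_iA_i$. The restriction is then
$$|a_iv|\le\gamma|c_iv|.\tag{3}$$

Let $\mathcal V\ne\mathbb R^n$ be a subspace, possibly zero, that is invariant under every $A_i+B_iF_i$ for some real $F_i$. Let $\pi:\mathbb R^n\to\mathbb R^{\tilde n}$ be a linear surjection with kernel $\mathcal V$. The set $\tilde{\mathcal Z}$ defined by
$$\tilde A_i\pi=\pi(A_i+B_iF_i),\qquad\tilde B_i=\pi B_i$$
is called a *quotient* of $\mathcal Z$. Its input matrices need not have full column rank. The following is the reduction principle of [1].

**Lemma 3.**

(a) *Passing to a quotient preserves controllability of each subsystem and does not increase $d_i$, $\gamma_Q$ or $\gamma_C$.*

(b) *Every quotient satisfies $\gamma_E(\tilde{\mathcal Z})\le\gamma_L(\mathcal Z)$.*

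(c) *If $\mathcal Z$ has a $\gamma$-eigenvector, then either $\gamma_L(\mathcal Z)\le\gamma$, or $\gamma_L(\mathcal Z)\le\max\{\gamma,\gamma_L(\tilde{\mathcal Z})\}$ for some quotient of lower order.*

*Proof.* (a) We have
$$\pi(A_ix+B_iu)=\tilde A_i\pi x+\tilde B_i(u-F_ix).\tag{4}$$
The claims on controllability and deficits follow because $\pi$ is onto. If $\nu$ is $\gamma$-contractive, then by (4) so is the quotient norm $\tilde\nu(y)=\min\{\nu(x):\pi x=y\}$. A quotient of an inner-product norm is an inner-product norm, so Lemma 2 gives the claims on both rates.

(b) Let $t_1,\dots,t_n\in\mathbb C^n$ be a basis in which all the $A_i^{\rm CL}$ are upper triangular, and let $l$ be the first index with $\pi t_l\neq0$. Then $\pi A_i^{\rm CL}t_l=\lambda_i\pi t_l$, where $\lambda_i$ is an eigenvalue of $A_i^{\rm CL}$. By (4), $\pi t_l$ satisfies (2) for $\tilde{\mathcal Z}$ with $\gamma=\max_i\rho(A_i^{\rm CL})$.

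(c) Let $v$ satisfy (2). If $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly dependent, scale $v$ to be real and replace $\lambda_i,u_i$ by their real parts. In either case there are real $F_i$ with $F_iv=u_i$. The space $\mathcal V=\operatorname{Span}\{\operatorname{Re}v,\operatorname{Im}v\}$ is invariant under each $A_i+B_iF_i$. The restrictions are diagonal in the basis $\{v\}$ or $\{v,\bar v\}$, with spectral radii at most $\gamma$.

If $\mathcal V=\mathbb R^n$, then $\gamma_L\le\gamma$. Otherwise, for any feedback $\tilde K_i$ for the quotient, put $K_i=F_i+\tilde K_i\pi$. The $A_i^{\rm CL}$ are then block triangular. Their diagonal blocks are the above restrictions and $\tilde A_i+\tilde B_i\tilde K_i$, which gives the claim. $\square$

Parts (a) and (c), with induction on the order, give the following.

**Corollary 1.** *Let $0<\Gamma<\infty$, and consider a class of sets that is closed under taking quotients. If $\gamma_E\le\Gamma\gamma_Q$ throughout the class, then $\gamma_L\le\Gamma\gamma_Q$ throughout the class. The same holds with $\gamma_C$ in place of $\gamma_Q$.*

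## 4. MAIN RESULTS

Section 4.1 constructs systems on which the two design methods differ. Section 4.2 shows that these constructions cover all the dimensions where a difference is possible, and Section 4.3 measures the difference.

We sometimes specify a subsystem by giving only some coordinates of the next state $x^+$. The remaining coordinates are then equal to independent inputs.

### 4.1 Separating Sets

**Definition 4.** A set $\mathcal Z$ is *$R$-separating* if each $B_i$ has full column rank $m_i\ge1$, $\mathcal Z$ is QS, and $\mathcal Z$ has no $R$-eigenvector.

By Lemma 3(b), such a set has $\gamma_Q<1$ and $\gamma_L\ge R$.

Among sets with full-column-rank $B_i$, having an $R$-eigenvector is a closed condition. To see this, take $\|v\|=1$ and $u_i=B_i^\dagger(\lambda_iI-A_i)v$ in (2), and pass to a convergent subsequence. Being QS is an open condition. We record three useful facts.

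- **(F1)** The $R$-separating sets form an open set.
- **(F2)** If Definition 4 holds with $\gamma_Q\le1$ in place of QS, then multiplying the $A_i$ by a number slightly less than 1 gives an $R$-separating set.
- **(F3)** A normalised $R$-separating set remains so when columns of the $B_i$ are deleted, provided each keeps at least one.

If $N_1+4N_2\ge6$, then after renumbering the subsystems we have $d_i\ge d_i^0$ for all $i$, where $d^0$ is one of
$$(2,2,0,\dots,0),\qquad(2,1,1,0,\dots,0),\qquad(1,1,1,1,1,1,0,\dots,0).\tag{5}$$
In the examples with these deficits, subsystems with $d_i^0=0$ are taken as $(A_i,B_i)=(0,I)$.

**Lemma 4.** *Let $n\ge3$, $0\le d_i\le n-1$, $N_1+4N_2\ge6$ and $\sum_id_i\ge n$. Then a 1-separating set with these dimensions exists.*

*Proof.* Choose $d^0$ as in (5) and put $\delta=\sum_id_i^0$.

*Step 1: seed matrices.* For each $i$ with $d_i^0>0$, we choose $C_i\in\mathbb R^{d_i^0\times r}$ with orthonormal rows, and an orthogonal $O_i\in\mathbb R^{r\times r}$. Let $C$ be obtained by stacking the $C_i$, and $M$ by stacking the $C_iO_i$. We require that $M'M=C'C$ and that, for $x\in\mathbb C^r$,
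$$C_iO_ix=\lambda_iC_ix\ \text{ and }\ |\lambda_i|\le1\ \text{ for all }i\quad\Longrightarrow\quad x=0.\tag{6}$$

- For $(2,1,1)$, take $r=2$, $C_1=I$, $O_1=\operatorname{diag}(1,-1)$, $C_2=e_1'$ and $C_3=e_2'$. Let $O_2=O_3$ exchange the two coordinates. The first equation in (6) gives $x_1x_2=0$, and the other two give $|x_1|=|x_2|$.
- For $(2,2)$, keep $C_1,O_1,O_2$ and take $C_2=I$. The same argument applies.
- For six unit deficits, take $r=3$. Let $C_1,\dots,C_6$ be the edge vectors of a regular tetrahedron with unit edges, and choose $O_i$ so that $C_iO_i=C_{i+1}$, with indices modulo 6. The equations in (6) force all the $|C_ix|$ to be equal. The map $p\mapsto p'x$ therefore sends the four vertices to four mutually equidistant points of the plane $\mathbb C$. Such points coincide, so $x=0$.

In each case the rows of $M$ are those of $C$ up to order and sign, so $M'M=C'C$.

*Step 2: deficits $d^0$ and any order $n_0$ with $3\le n_0\le\delta$.* Choose $W\in\mathbb R^{\delta\times(n_0-r)}$ with orthonormal columns and $M'W=0$. Partition it into blocks $W_i$ conformably with $C$. Define
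$$A_i=\begin{bmatrix}O_i&C_i'W_i\\0&0\end{bmatrix},\qquad\operatorname{img}B_i=\ker\,[\,C_i,\ 0\,].$$
The block triangular form gives $\gamma_Q\le1$. A 1-eigenvector $(x,z)$ would satisfy $C_iO_ix+W_iz=\lambda_iC_ix$ for all $i$, and hence
$$\|Mx\|^2+\|z\|^2=\|Mx+Wz\|^2\le\|Cx\|^2=\|Mx\|^2 .$$
Thus $z=0$, and then $x=0$ by (6). So no 1-eigenvector exists, and (F2) gives a 1-separating set.

*Step 3: raising the order and one deficit together.* Take a normalised 1-separating set and an index $l$. Append a scalar state $z$ and define
$$\hat A_l=\begin{bmatrix}A_l&0\\0&2\end{bmatrix},\quad\hat B_l=\begin{bmatrix}B_l\\e_1'\end{bmatrix},\qquad\hat A_i=\begin{bmatrix}A_i&0\\0&0\end{bmatrix},\quad\hat B_i=\begin{bmatrix}B_i&0\\0&1\end{bmatrix}\quad(i\neq l).$$
This raises $d_l$ by one and leaves the other deficits unchanged.

Apply $u=-2e_1z$ in subsystem $l$ and $u=0$ in the others. The closed-loop matrices are block upper triangular with diagonal blocks $A_i$ and $0$, so the new set is QS.

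Suppose that $(x,z)$ satisfies (2) with $\gamma=1$. Then $x$ satisfies the corresponding equations for the original set, so $x=0$. Hence $B_lu_l=0$, so $u_l=0$ and $(\lambda_l-2)z=0$. Thus $z=0$, and the new set is 1-separating.

*Step 4: conclusion.* Start from Step 2 with $n_0=\min\{n,\delta\}$. Apply Step 3 $n-n_0$ times, always to a deficit that is below its target value. This is possible because $n-n_0\le\sum_i(d_i-d_i^0)$. Finally, use (F3) to raise the deficits to the $d_i$. $\square$

The next lemma places no condition on $\sum_id_i$.

**Lemma 5.** *Suppose that an $R$-separating set of order 3 with deficits $d_i^0$ exists. If $n\ge3$ and $d_i^0\le d_i\le n-1$, then some regular QS set of order $n$ with deficits $d_i$ has $\gamma_L\ge R$.*

*Proof.* Put $m_i=n-d_i$ and $m_i^0=\min\{m_i,3-d_i^0\}$. Then $m_i^0\ge1$ and $0\le m_i-m_i^0\le n-3$. By (F3) and (F1), there is a regular, normalised, $R$-separating set $\{(A_i^0,B_i^0)\}$ of order 3 with $m_i^0$ inputs. If $n=3$, this set suffices.

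Otherwise, let $D$ be a diagonal matrix of order $n-3$ with distinct entries in $(0,1)$, none of which is an eigenvalue of any $A_i^0$. Let $E_i$ consist of the first $m_i-m_i^0$ columns of $I_{n-3}$, and let $\mathbf 1$ be the all-ones vector. Define
$$A_i=\begin{bmatrix}A_i^0&0\\0&D\end{bmatrix},\qquad B_i=\begin{bmatrix}B_i^0&0\\\mathbf 1e_1'&E_i\end{bmatrix}.$$
Then $\|A_i\|<1$ and $B_i$ has full column rank. Up to scale, a left eigenvector of $A_i$ is either $[y,0]$, with $y$ a left eigenvector of $A_i^0$, or $[0,e_k']$. Neither annihilates $B_i$, so the set is regular.

Projection onto the first three coordinates gives the quotient $\{(A_i^0,[B_i^0,0])\}$, which has no $R$-eigenvector. Lemma 3(b) completes the proof. $\square$

### 4.2 Equivalence of the QS and SLASF Properties

We now state the classification. Its proof uses two further lemmas, given after the statement.

**Theorem 1.** *Fix $n\ge2$, $N$ and $1\le m_i\le n$, and consider the condition*
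$$n=2\qquad\text{or}\qquad N_1+4N_2\le5,\tag{7}$$
*with $d_i=n-m_i$.*

(a) *Every regular QS set with these dimensions is SLASF if and only if (7) holds. In that case, $\gamma_L=\gamma_Q$ for every regular set.*

(b) *The sets that are QS but not SLASF have Lebesgue measure zero if (7) holds or $\sum_id_i<n$. In all other cases they contain a nonempty open set.*

**Lemma 6.** *Let every $(A_i,B_i)$ be controllable, and let $n\le2$ or $N_1+4N_2\le5$. Then $\gamma_E\le\gamma_Q$.*

*Proof.* By scaling and normalising, it suffices to find a 1-eigenvector when $\|A_i\|<1$ for all $i$. The rows in (3) then satisfy $\|a_i\|<\|c_i\|$. Controllability gives $d_i\le n-1$, so $n\le2$ implies $N_2=0$. This leaves two cases.

*Case 1: $N_2=0$.* We may assume $N_1\ge1$. For each $i$ with $d_i=1$, put $H_i=c_i'c_i-a_i'a_i$. Consider the real matrices $L$ with $n$ rows such that
$$\operatorname{tr}(L'H_iL)>0\quad\text{for all such }i.\tag{8}$$
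The identity is one of them. Choose one with the least number $r$ of columns, so that $r\le n$.

Suppose that $r\ge3$. Then $n\ge3$, so $N_1\le5$. The symmetric $r\times r$ matrices form a space of dimension at least 6. Hence some nonzero symmetric $X$ satisfies $\operatorname{tr}(L'H_iLX)=0$ for all the indices concerned. Scale $X$ so that $-1$ is an eigenvalue of largest modulus. Then $I+X=YY'$ for a real $Y$ with $r-1$ columns. The matrix $LY$ satisfies (8), contradicting the choice of $L$.

Thus $r\le2$. Take $v=L$ if $r=1$, and $v=L[1,\mathrm j]'$ if $r=2$. Then
$$|c_iv|^2-|a_iv|^2=v^*H_iv=\operatorname{tr}(L'H_iL)>0,$$
so $v$ is a 1-eigenvector by (3).

*Case 2: $N_2=1$ and $N_1\le1$.* If $\sum_id_i<n$, the conditions $A_iv\in\operatorname{img}B_i$ amount to fewer than $n$ linear equations, and a 0-eigenvector exists. Otherwise, after renumbering, $d_1=n-1$, $d_2=1$, and the other deficits vanish.

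Let $b$ span $\operatorname{img}B_1$, and let $h\ne0$ be a row with $hA_1^kb=0$ for $0\le k\le n-2$. By controllability, the rows $hA_1^k$, $0\le k\le n-1$, form a basis. The first $n-1$ of them have common kernel $\operatorname{img}B_1$. For $\lambda\in\mathbb C$, define $v(\lambda)\ne0$ by
$$hA_1^kv(\lambda)=\lambda^k,\qquad0\le k\le n-1 .$$
Then $(\lambda I-A_1)v(\lambda)$ is a multiple of $b$.

Write $a_2=h\alpha(A_1)$ and $c_2=h\chi(A_1)$, with polynomials $\alpha,\chi$ of degree less than $n$. Then $a_2v(\lambda)=\alpha(\lambda)$ and $c_2v(\lambda)=\chi(\lambda)$. If no 1-eigenvector exists, (3) gives $|\alpha|>|\chi|$ on the closed unit disc. The rational function $f=\chi/\alpha$ then has no poles there and satisfies $|f|<1$.

Von Neumann's inequality [14] states that $\|f(T)\|\le\max_{|\lambda|\le1}|f(\lambda)|$ whenever $\|T\|\le1$ and $f$ is rational with no poles in the closed disc. Since $c_2=a_2f(A_1)$, it gives $\|c_2\|\le\|a_2\|$, a contradiction. $\square$

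The second lemma is needed only for part (b), and we claim no novelty for it. It is a genericity statement of the kind studied in [2–4], proved by collecting common eigenvectors as in [5].

**Lemma 7.** *If $\sum_i(n-m_i)<n$, then almost every set with these dimensions is SLASF.*

*Proof.* By leaving some inputs unused, we may assume $\sum_id_i=n-1$. For fixed $\Lambda=(\lambda_1,\dots,\lambda_N)\in\mathbb R^N$, the equations in (2) are $Nn$ linear equations in the $Nn+1$ unknowns $(v,u_1,\dots,u_N)$. The signed maximal minors of the coefficient matrix give a solution $v(\Lambda),u_i(\Lambda)$ that is polynomial in $\Lambda$ and the data. Put
$$\Delta=\det[v(\Lambda^1),\dots,v(\Lambda^n)].$$

To see that $\Delta$ is not the zero polynomial, label the state coordinates $\xi$ and $\xi_{i,k}$, $1\le k\le d_i$, and write $\xi_{i,0}=\xi$. Let subsystem $i$ be $\xi_{i,k-1}^+=\xi_{i,k}$ for $1\le k\le d_i$. For every $\Lambda$, the solution space is one-dimensional and is given by $\xi_{i,k}=\lambda_i^k\xi$. The coefficient matrix therefore has full row rank, and $v(\Lambda)$ is a nonzero multiple of the vector with entries $1$ and $\lambda_i^k$. These $n$ monomials are linearly independent, so the vectors $v(\Lambda)$ span $\mathbb R^n$.

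Hence, for almost all data, $\Delta$ is a nonzero polynomial in $\Lambda^1,\dots,\Lambda^n$. It is then nonzero for some $\Lambda^1,\dots,\Lambda^n\in(-1,1)^N$. The equations $K_iv(\Lambda^l)=u_i(\Lambda^l)$ define real feedback matrices that make the $A_i^{\rm CL}$ stable and simultaneously diagonalisable. $\square$

*Proof of Theorem 1.* (a) By Lemma 3(a), the class in Lemma 6 is closed under quotients, since lowering a deficit cannot increase $N_1+4N_2$. Corollary 1 then gives $\gamma_L=\gamma_Q$ under (7).

If (7) fails, choose $d^0$ as in (5). Lemma 4 provides a 1-separating set of order 3 with deficits $d^0$. Lemma 5 turns it into a regular QS set with the prescribed dimensions and $\gamma_L\ge1$.

(b) Under (7), the exceptional sets are not regular, and so have measure zero. If $\sum_id_i<n$, Lemma 7 applies. In the remaining cases, Lemma 4 and (F1) give a nonempty open set of 1-separating sets. $\square$

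Condition (7) can hold where the structural condition of [2] fails. For example, every regular QS system with three states and five two-input subsystems is SLASF, although $p_1=-2$. With six such subsystems, the implication fails on an open set.

The example in [2] has $N=2$, $n=6$ and $(m_1,m_2)=(4,5)$. It satisfies (7), so QS implies SLASF for all regular parameters, including the non-generic ones. With inputs $(4,4)$, the implication holds almost everywhere but has regular exceptions. With inputs $(3,3)$, it fails on an open set.

Complex closed-loop eigenvalues are essential in Theorem 1. Let $n=2$ and $N=4$, let every $A_i$ be one half of the rotation by $\pi/2$, and let $B_i$ point at angle $\pi i/4$. This set is regular and QS. Every real direction lies within $\pi/8$ of some $\operatorname{img}B_i$. By (3), a real common eigenvector therefore requires $\max_i|\lambda_i|\ge\frac12\cot(\pi/8)>1$.

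### 4.3 The Loss in Decay Rate

When (7) fails, the size of the loss depends on whether some subsystem lacks more than one input.

**Theorem 2.** *Fix $n\ge2$, $N$ and $1\le m_i\le n$.*

(a) *If $N_2=0$ and $N_1\ge1$, then every regular set with these dimensions satisfies*
$$\gamma_L\le56\sqrt{N_1}\,\gamma_C\le56\sqrt{N_1}\,\gamma_Q .$$

(b) *If (7) fails and $N_2=0$, then some regular set with these dimensions has $\gamma_Q<1$ and $\gamma_L\ge\sqrt{N_1}/10$.*

(c) *If (7) fails and $N_2\ge1$, then for every $R>0$ some regular set with these dimensions has $\gamma_Q<1$ and $\gamma_L\ge R$.*

Part (a) requires a simultaneous solution of the inequalities (3). We obtain one by maximising a weighted product and repeatedly increasing the weights of the indices for which $|a_iv|$ may be too large. The use of successively smaller corrections is in the spirit of Spencer [15].

**Lemma 8.** *Let $a_i,c_i$ be rows and $y_i$ vectors in $\mathbb C^n$, for $i=1,\dots,q$. Suppose that $c_iy_i=1$ and $|a_ly_i|\le1$ for all $i,l$. Then some $v\ne0$ satisfies $|a_iv|\le56\sqrt q\,|c_iv|$ for all $i$.*

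*Proof.* If the $a_i$ annihilate a common nonzero vector, take that vector. Otherwise,
$$\eta(v)\doteq\Big(\frac1q\sum_i|a_iv|^8\Big)^{1/8}$$
is a norm on $\mathbb C^n$, and $\eta(y_i)\le1$. In complex $L_p$ with $p\ge2$, one has $\|f+g\|_p^2+\|f-g\|_p^2\le2\|f\|_p^2+2(p-1)\|g\|_p^2$ [16]. Pairing the angles $\phi$ and $\phi+\pi$ gives
$$\frac1{2\pi}\int_0^{2\pi}\eta(v+e^{\mathrm j\phi}z)^2\,d\phi\le\eta(v)^2+7\eta(z)^2.\tag{9}$$

*Step 1: construction.* Put $v_{-1}=0$, $w_{i,0}=1$ and $\theta_k=2^{2-k}\sqrt q$. For $k=0,1,\dots$, let $v_k$ maximise
$$\Phi_k(v)=\sum_iw_{i,k}\log|c_iv|-\sum_{l=0}^k2^{-l-1}\eta(v-v_{l-1})^2$$
over $\mathbb C^n$, and then define
$$z_k=v_k-v_{k-1},\qquad\omega_{i,k}=\max\Big\{0,\frac{|a_iz_k|^2}{\theta_k^2}-1\Big\},\qquad w_{i,k+1}=w_{i,k}+\omega_{i,k}.$$
The function $\Phi_k$ is upper semicontinuous, is finite somewhere, and tends to $-\infty$ at infinity. Hence $v_k$ exists, and $c_iv_k\ne0$ for all $i$.

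*Step 2: consequences of maximality.* Fix $k$ and $z\in\mathbb C^n$, and put $\tau_i=|c_iz|/|c_iv_k|$. Average the inequality $\Phi_k(v_k+e^{\mathrm j\phi}z)\le\Phi_k(v_k)$ over $\phi$. By Jensen's formula, the mean of $\log|1+e^{\mathrm j\phi}\zeta|$ is $\max\{0,\log|\zeta|\}$. Together with (9), this gives
$$\sum_iw_{i,k}\max\{0,\log\tau_i\}\le7\eta(z)^2 .$$
Applying this bound to $\sqrt e\,z/s$, for any $s>0$, yields
$$\sum_{i:\ \tau_i\ge s}w_{i,k}\le\frac{14e\,\eta(z)^2}{s^2}\le\frac{49\,\eta(z)^2}{s^2}.\tag{10}$$
The choice $z=y_i$, $s=1/|c_iv_k|$ shows that
$$\sqrt{w_{i,k}}\le7|c_iv_k|.\tag{11}$$
All weights are at least 1, so (10) also shows that the $r$-th largest $\tau_i$ is at most $7\eta(z)/\sqrt r$. Summing over $r$, we get, for every index set $J$,
$$\sum_{i\in J}\tau_i\le14\,\eta(z)\sqrt{\#J}.\tag{12}$$

*Step 3: the corrections decay.* We prove by induction that
$$\eta(z_k)\le4^{-k}\sqrt q.\tag{13}$$
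Differentiating $\Phi_0(tv_0)$ at $t=1$ gives $\eta(z_0)^2=q$.

Assume (13) for $k$, so that $\eta(z_k)/\theta_k\le2^{-k-2}$. For $s>0$, let $J_s=\{i:\omega_{i,k}>s\}$. Each $i\in J_s$ has $|a_iz_k|^8>\theta_k^8(1+s)^4$, and therefore
$$\sqrt{\#J_s}\le2^{-4k-8}\sqrt q\,(1+s)^{-2}.\tag{14}$$
We have both $\Phi_{k+1}(v_{k+1})\ge\Phi_{k+1}(v_k)$ and $\Phi_k(v_{k+1})\le\Phi_k(v_k)$. Subtract these inequalities, and define the $\tau_i$ with $z=z_{k+1}$. This gives
$$2^{-k-2}\eta(z_{k+1})^2\le\sum_i\omega_{i,k}\log\frac{|c_iv_{k+1}|}{|c_iv_k|}\le\sum_i\omega_{i,k}\tau_i=\int_0^\infty\sum_{i\in J_s}\tau_i\,ds .$$
By (12) and (14), the integral is at most $14\cdot2^{-4k-8}\sqrt q\,\eta(z_{k+1})$. Hence
$$\eta(z_{k+1})\le14\cdot2^{-3k-6}\sqrt q\le4^{-k-1}\sqrt q .$$

*Step 4: the limit.* By (13), $v_k$ converges to $v=\sum_kz_k$. By (11), $|c_iv|\ge1/7$, so $v\ne0$. For $l>k$,
$$|a_iz_k|\le\theta_k\sqrt{1+\omega_{i,k}}\le\theta_k\sqrt{w_{i,l}}\le7\theta_k|c_iv_l| .$$
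Let $l\to\infty$ and sum over $k$. Since $\sum_k\theta_k=8\sqrt q$, the result follows. $\square$

*Proof of Theorem 2.* (a) Fix the number $N_1$. Consider the sets, of any order, whose deficits are all at most 1 and which have $q\le N_1$ nonzero deficits. This class is closed under quotients. By Corollary 1, it suffices to prove that $\gamma_E\le56\sqrt{N_1}\gamma_C$ on it. The case $q=0$ is trivial.

Let $\gamma>\gamma_C$, and let $\nu$ be a $\gamma$-contractive norm. Scale each row $c_i$ in (3) to have dual norm 1, and choose a real $y_i$ with $c_iy_i=\nu(y_i)=1$. Since $a_ly_i=c_l(A_ly_i+B_lu)$ for every $u$, (1) gives $|a_ly_i|\le\gamma$. Lemma 8, applied to the rows $a_i/\gamma$ and $c_i$, provides a $56\sqrt q\,\gamma$-eigenvector.

(b) Here $n\ge3$ and $N_1\ge6$. Put $k=\lfloor\sqrt{N_1/6}\rfloor$ and $R=\sqrt{N_1}/10$. Then $k/2\ge\sqrt{N_1}/(4\sqrt6)>R$. Every point of $[-1,1]$ is within $1/k$ of the grid $G=\{(2s-1)/k-1:s=1,\dots,k\}$.

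We construct a set of order 3. Take each ordered pair $(l,r)$ of distinct elements of $\{1,2,3\}$, and each row $c$ with $l$-th entry 1 and the other entries in $G$. Include the subsystem with
$$\operatorname{img}B=\ker c,\qquad A=c'e_r'/\|c\|^2 .$$
It satisfies $cA=e_r'$ and $\|A\|\le1$. There are $6k^2\le N_1$ such subsystems. Take all the remaining subsystems to be $(0,I)$.

Let $v\in\mathbb C^3$ be nonzero. Some nonzero real row $y$ satisfies $yv=0$. Scale it so that an entry of largest modulus, say $y_l$, equals 1. Choose $r\ne l$ with $|v_r|$ as large as possible. Then $v_r\ne0$, because otherwise $yv=0$ would force $v=0$. Rounding the other two entries of $y$ to $G$ gives one of our rows $c$, and
$$|cv|=|(c-y)v|\le2|v_r|/k .$$
Thus $|v_r|>R|cv|$, and (3) fails for $\gamma=R$. The set therefore has no $R$-eigenvector. Apply (F2) and Lemma 5.

(c) By Lemma 5, it suffices to find $R$-separating sets of order 3 for the first two patterns in (5).

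For deficits $(2,2)$, take the subsystems
$$\{x_1^+=x_2,\ x_2^+=x_3\},\qquad\{x_1^+=x_2,\ x_2^+=x_3-x_1\}.$$
A common eigenvector must have $v_1\neq0$. Setting $v_1=1$ gives $(1,\lambda_1,\lambda_1^2)=(1,\lambda_2,\lambda_2^2+1)$, which is impossible. Halving the $A_i$ gives $\|A_i\|<1$, and hence a set that is $R$-separating for every $R$.

For deficits $(2,1,1)$, take $0<\epsilon\le1$ with $\epsilon R^3<1$, and the subsystems
$$\{x_1^+=x_2,\ x_2^+=\epsilon x_3\},\qquad\{x_1^+=x_3\},\qquad\{x_2^+=x_1\}.$$
Here $\|A_i\|\le1$. A common eigenvector satisfies
$$v_2=\lambda_1v_1,\qquad\epsilon v_3=\lambda_1v_2,\qquad v_3=\lambda_2v_1,\qquad v_1=\lambda_3v_2 .$$
Thus $v_1\ne0$, $\lambda_1\lambda_3=1$ and $\epsilon\lambda_2=\lambda_1^2$. It follows that $\epsilon\lambda_2\lambda_3^2=1$, which is impossible if all $|\lambda_i|\le R$. Now apply (F2). $\square$

For an inner-product norm, the complex plank theorem [10] can replace Lemma 8, giving $\gamma_L\le\sqrt{N_1}\,\gamma_Q$ in part (a). For a general norm, Ball's plank theorem for symmetric bodies [17] gives only $\gamma_L\le N_1\gamma_C$. Lemma 8 is what keeps the order $\sqrt{N_1}$ when all causal controllers compete. We have not optimised the constants.

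LMI design can itself lose a factor $\sqrt{N_1}$. Let $n=N=N_1\ge2$ be a power of 2, and let subsystem $i$ be $x_i^+=h_ix$, where the $h_i$ are the rows of a Hadamard matrix. The $\ell_1$ norm is 1-contractive, so $\gamma_C\le1$. If an inner-product norm is $\gamma$-contractive, the Gram matrix $P$ of its dual satisfies $h_iPh_i'\le\gamma^2P_{ii}$. Summing over $i$ gives $n\operatorname{tr}P\le\gamma^2\operatorname{tr}P$, so $\gamma_Q\ge\sqrt{N_1}$. Hence, for $N_2=0$ and unrestricted $n$, the two methods have the same order of worst-case loss against the best causal controller.

## 5. CONCLUSIONS

For discrete-time switching systems with controllable subsystems, we have shown that Lie-algebraic design stabilises every system that LMI design does, with the same infimal decay rate, exactly when $n=2$ or $N_1+4N_2\le5$. If a set of parameters of measure zero is disregarded, the only further dimensions are those satisfying the structural condition $\sum_id_i<n$. When the first condition fails, the worst-case loss in decay rate is of order $\sqrt{N_1}$ if no subsystem lacks more than one input, and is unbounded otherwise.

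## REFERENCES

[1] H. Haimovich, J. H. Braslavsky and F. Felicioni. Feedback stabilization of switching discrete-time systems via Lie-algebraic techniques. *IEEE Trans. Automat. Control*, 56(5), 2011.

[2] H. Haimovich and J. H. Braslavsky. Sufficient conditions for the genericity of feedback stabilisability of switching systems via Lie-algebraic solvability. arXiv:1109.3070, 2011.

[3] H. Haimovich and J. H. Braslavsky. Sufficient conditions for generic feedback stabilizability of switching systems via Lie-algebraic solvability. *IEEE Trans. Automat. Control*, 58(3):814–820, 2013.

[4] H. Haimovich. Simultaneous triangularization of switching linear systems: arbitrary eigenvalue assignment and genericity. *IEEE Trans. Automat. Control*, 61(9):2572–2578, 2016.

[5] M. C. Honecker, H. Gernandt, K. Wulff, C. Trunk and J. Reger. Feedback rectifiable pairs and stabilization of switched linear systems. arXiv:2308.10591, 2023.

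[6] H. Haimovich and J. H. Braslavsky. Feedback stabilisation of switched systems via iterative approximate eigenvector assignment. arXiv:1009.2032, 2010.

[7] A. Packard and J. Doyle. The complex structured singular value. *Automatica*, 29(1):71–109, 1993.

[8] O. Troeng. Five-full-block structured singular values of real matrices equal their upper bounds. arXiv:2007.05222, 2020.

[9] A. I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 13(2):189–202, 1995.

[10] K. Ball. The complex plank problem. *Bull. London Math. Soc.*, 33:433–442, 2001.

[11] O. Ortega-Moreno. The complex plank problem, revisited. arXiv:2111.03961, 2021.

[12] J. Hu, J. Shen and D. Lee. Resilient stabilization of switched linear control systems against adversarial switching. *IEEE Trans. Automat. Control*, 62(8), 2017.

[13] T. Alves Lima, M. Della Rossa and A. Girard. Feedback stabilization of switched systems: memory is not needed. arXiv:2605.19709, 2026.

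[14] J. von Neumann. Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. *Math. Nachr.*, 4:258–281, 1951.

[15] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 289:679–706, 1985.

[16] K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115:463–482, 1994.

[17] K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 104:535–543, 1991.
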